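# Diversity-Preserving K-Armed Bandits, in Law: Bounded Regret for Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diversity-preserving bandits, arms are drawn from distributions picked in a convex set $\mathcal P$. This constrains the law of each arm given the past. We ask what changes when the constraint bears on the unconditional law, and show that the curvature of $\mathcal P$ then no longer makes the regret grow. For every closed convex set $\mathcal P$, with no smoothness assumption, we construct a strategy whose arms have their laws exactly in $\mathcal P$, at all rounds and for all sub-Gaussian problems. Its conditional laws stay within $O(t^{-1/4})$ of $\mathcal P$. For almost every vector of means, its regret is bounded if the optimal distribution charges all arms, and is $O(\ln T)$ otherwise. Lower bounds show that this dichotomy is optimal, that "almost every" is necessary, and that bounded regret is impossible on curved sets under the original constraint.

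## 1 Introduction

A recommender system that learns tends to concentrate on its best item, and exposure guarantees are a common remedy. Such a guarantee is a statement about probabilities, so it must say what they are conditioned on. This article shows that the choice determines the rate of the regret.

**The setting by Celis et al. (2019) and Hadiji et al. (2024).** At each round, the learner selects a distribution $p_t$ in a known set $\mathcal P$, and the arm $A_t$ is drawn from $p_t$. Hadiji et al. proved that the regret can be bounded when $\mathcal P$ is a polytope and the optimal distributions charge all arms. For a ball they obtained a $\ln^2T$ bound, and they left general curved sets open.

Their protocol puts in $\mathcal P$ the law of $A_t$ *given the past*. But the $t$-th user does not see the past: her chance of being shown item $a$ is $\mathbb P(A_t=a)$. Likewise, in their knapsack example, the expected cost of round $t$ depends only on the law of $A_t$. Is the growing regret on curved sets the price of diversity, or the price of conditioning?

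**Overview of our results.** It is the price of conditioning. Once the constraint is imposed in law, the dichotomy known for polytopes holds for all convex sets, at almost every problem.

### 1.1 The setting: diversity in law

A bandit problem $\nu=(\nu_1,\dots,\nu_K)$ consists of $\sigma^2$-sub-Gaussian distributions, with $\sigma$ known and unknown means $\mu\in\mathbb R^K$. The set $\mathcal P$ is a closed convex subset of the simplex, of dimension $d\ge1$. We assume that each arm is charged by some element of $\mathcal P$.

Fix $p^\circ$ in the relative interior of $\mathcal P$. Its coordinates are positive, and $\mathcal P$ contains a relative ball of some radius $r_\circ>0$ around it. We write $|\cdot|$ for the Euclidean norm and set
$$h(\mu)=\max_{p\in\mathcal P}\langle p,\mu\rangle,\qquad \Delta(\mu,p)=h(\mu)-\langle p,\mu\rangle .$$
Let $p^\star(\mu)$ be the maximizer of smallest norm and $S(\mu)$ its support. "Almost every" refers to Lebesgue measure on $\mathbb R^K$.

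> **Box A: Protocol.** For $t=1,2,\dots$, the learner picks a distribution $p_t$ over $[K]$, draws $A_t\sim p_t$, and observes $Y_t\sim\nu_{A_t}$. The regret is
> $$R_T=T\,h(\mu)-\sum_{t\le T}\mathbb E[Y_t]=\sum_{t\le T}\Delta\bigl(\mu,\mathbb E[p_t]\bigr).$$

**Definition 1.** A strategy is *diverse in law* if

- (i) for every problem and every $t$, the law $\mathbb E[p_t]$ of $A_t$ belongs to $\mathcal P$;
- (ii) for some $C,c>0$, the bound $\operatorname{dist}(p_t,\mathcal P)\le Ct^{-c}$ holds surely.

Strategies obeying the original constraint $p_t\in\mathcal P$ are diverse in law. Condition (i) makes every term of $R_T$ nonnegative, so no round can compensate for another. Condition (ii) excludes artifacts such as drawing one arm and keeping it forever. It also forces the empirical frequencies of the arms to approach $\mathcal P$ almost surely.

**Example 1 (Why conditioning may matter).** If $\mathcal P$ is a ball, the greedy distribution lies on the sphere and fluctuates by $t^{-1/2}$. Its expectation therefore lies inside the ball, at a depth of order $1/t$, and this depth causes the regret. An outward push could bring the expectation back to the boundary. The right push depends on the unknown problem, however, and (i) forbids any overshoot. For a general convex set, the curvature is moreover only a measure, which may be singular or degenerate in some directions.

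### 1.2 Overview of our results and comparison to Hadiji et al. (2024)

The table gives the rates for almost every $\mu$ of each kind. Lower bounds are for Gaussian rewards.

| | Original constraint | Diversity in law |
|---|---|---|
| $S(\mu)=[K]$, polytope | bounded (Hadiji et al.) | bounded (Theorem 2) |
| $S(\mu)=[K]$, $\nabla^2h(\mu)\ne0$ | not $o(\ln T)$ (Proposition 1) | **bounded** (Theorem 2) |
| $S(\mu)\neq[K]$ | $\ln T$ for polytopes (Hadiji et al.) | $\ln T$ for all convex sets (Theorems 2 and 3) |

The main result is the bounded regret in Theorem 2. It rests on Theorem 1, an approximation theorem valid for all convex bodies. On the ball of Hadiji et al., the regret is bounded for every problem (Section 4).

### 1.3 Literature review

**Diversity and mediator feedback.** Chen et al. (2020) constrain the conditional law of the arm, as do the models with mediator feedback of Metelli et al. (2021) and Eldowa et al. (2024). Patil et al. (2019) constrain the realized numbers of pulls. The distinction between ex ante and ex post guarantees is standard in fair division (see Freeman et al., 2020). We know of no earlier study of condition (i) in the present problem.

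**Curved sets.** Under full information, Huang et al. (2017) show that following the leader has logarithmic regret on positively curved sets, with a matching lower bound. They also obtain finite regret on polytopes for stochastic data. See also Tsuchiya and Ito (2024). Proposition 1 is an analogue of that lower bound, included for contrast.

**Bias reduction.** Unbiased estimation of a high-degree approximation is known to gain a logarithmic factor in sample size (Lepski et al., 1999; Cai and Low, 2011). Our estimator is the sample-split Taylor estimator of Koltchinskii and Li (2023), used with a growing degree. Liu et al. (2025) debias solutions of linear programs by Richardson extrapolation. The additional difficulty here is that the expectation must remain in $\mathcal P$.

**Convex geometry.** Lemma 3 is a dual form of the classical properties of caps and Macbeath regions (Ewald et al., 1970). Lemma 2 is an elementary estimate of Littlewood–Paley type.

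## 2 A bias-corrected greedy strategy

**Definition 2.** A vector $\mu$ is *regular* if, for some $M<\infty$,
$$\forall p\in\mathcal P,\qquad |p-p^\star(\mu)|^2+\sum_{a\notin S(\mu)}p_a\le M\,\Delta(\mu,p).$$

**Lemma 1.** Almost every $\mu$ is regular. If $\mu$ is regular, then for all $x\in\mathbb R^K$ and $p\in\mathcal P$,
$$|p-p^\star(\mu)|^2/M\le\Delta(\mu,p)\le 2\Delta(x,p)+M|x-\mu|^2. \tag{1}$$

The strategy estimates smooth, $\mathcal P$-valued substitutes for $p^\star$, which the next theorem provides. Derivatives $D^lf$ are measured in the operator norm of multilinear maps.

**Theorem 1.** There exist $\Lambda\geq1$ and $C^\infty$ maps $f_j:\mathbb R^K\to\mathcal P$, $j\ge1$, with the following properties.

(a) For almost every $\mu$,
$$\sum_{j\ge1}\frac{4^j}{j}\,\Delta\bigl(\mu,f_j(\mu)\bigr)<\infty .$$

(b) For each regular $\mu$ there is $C_\mu$ such that, for all $j\geq1$, $l\ge0$ and $y\in\mathbb R^K$,
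$$\bigl\|D^l\bigl(f_j-p^\star(\mu)\bigr)(y)\bigr\|\le C_\mu\bigl(j2^{-j}+|y-\mu|\bigr)(\Lambda2^j)^l .$$

Epoch $i\ge0$ consists of the rounds $2^i\le t<2^{i+1}$, during which a single distribution $q_i$ is played. The integer $i_0$ below is large enough, depending only on $\mathcal P$ and $\sigma$.

> **Box B: The strategy.** For $i<i_0$, let $q_i=p^\circ$. For $i\ge i_0$, proceed as follows.
>
> **1. Estimate.** Let $N_{i,a}$ and $x_{i,a}$ be the number of pulls and the empirical mean of arm $a$ over epochs $0,\dots,i-2$. Let $w_{i,a}=\sigma\sqrt{8i/N_{i,a}}$. If there was no pull, set $x_{i,a}=0$ and $w_{i,a}=\infty$. Let $g_i=p^\star(x_i)$.
>
> **2. Explore.** Let $Q_i=\{y:|y_a-x_{i,a}|\le3w_{i,a}\text{ for all }a\}$. The epoch is *uncertain* if the set of all maximizers at points of $Q_i$ has diameter larger than $1/i$. Set $\varepsilon_i=i2^{-i}$ in that case, and $\varepsilon_i=0$ otherwise.
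>
> **3. Test.** Let $N'_{i,a}$ count the pulls of $a$ in epoch $i-1$, and let $n_i=\min_a\min\{N_{i,a},N'_{i,a}\}$. If $n_i<2^i/i$, the test fails. Otherwise let $r_i=4\sigma\sqrt{Ki/n_i}$, and let $j_i$ be the largest integer with $\Lambda2^{j_i}r_i\le i/40$. The test is passed if $\min_a g_{i,a}\ge1/i$ and
> $$\|D^l(f_{j_i}-g_i)(y)\|\le i2^{-i/2}(\Lambda2^{j_i})^l\quad\text{for all }0\le l\le i+1,\ |y-x_i|\le r_i .$$
>
> **4. Correct.** If the test fails, let $\tilde q_i=g_i$. Otherwise use the rewards of epoch $i-1$ to form $i$ disjoint blocks, each with $\lfloor n_i/i\rfloor$ consecutive rewards per arm. With $X_1,\dots,X_i$ the vectors of block means, set
> $$W_i=\sum_{l=0}^i\frac1{l!}D^l(f_{j_i}-g_i)(x_i)[X_1-x_i,\dots,X_l-x_i],\qquad \tilde q_i=g_i+W_i\,\mathbf 1_{\{|W_i|\le2^{-i/4}\}} .$$
>
> **5. Play** $q_i=(1-\varepsilon_i-\lambda_i)\tilde q_i+(\varepsilon_i+\lambda_i)p^\circ$, where $\lambda_i=2^{-5i/4}$.

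**Theorem 2.** For every closed convex set $\mathcal P$, the strategy of Box B is diverse in law, with $\operatorname{dist}(p_t,\mathcal P)\le(2/t)^{1/4}$. Let $\mu$ be regular and satisfy Theorem 1(a), as almost every $\mu$ does. Then, for every problem with means $\mu$,
$$\sup_{T}R_T<\infty\quad\text{if }S(\mu)=[K],\qquad\qquad R_T=O(\ln T)\quad\text{otherwise.}$$

Lemma 1 and Theorems 1 and 2 are proved in Appendices A, B and C.

**Cases of interest.** Feasibility holds for every problem, regular or not. Only the regret bounds exclude a null set. They cover sets with infinitely many faces, sets with nowhere continuous curvature, and sets touching the boundary of the simplex.

**Intuition of the proof and proof techniques.** With $t$ samples, a map of small local amplitude and frequencies up to about $\sqrt{t\ln t}$ can be estimated with negligible bias. Smoothing $p^\star$ at that scale by a positive kernel keeps it in $\mathcal P$ and costs $1/(t\ln t)$ per round. This still sums to $\ln\ln T$.

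A signed kernel removes the second-order error, but may leave $\mathcal P$. The second differences of a convex function, however, cannot change much at many scales. We deduce that, at most places and scales, the excursion outside $\mathcal P$ is small compared with the local cap of $\mathcal P$, even in the thin directions of that cap. A slight contraction towards the centroid of the cap then restores feasibility. The resulting gain is small, but it makes the series converge.

## 3 Lower bounds and optimality

In this section the rewards are Gaussian with variance $\sigma^2$. The proofs are in Appendix D.

### 3.1 When some arm is not desirable

**Theorem 3.** Consider a strategy that is diverse in law and has $R_T=O(\sqrt T)$ for almost every $\mu$. Then $\liminf R_T/\ln T>0$ for almost every $\mu$ with $S(\mu)\ne[K]$.

Thus, within this class of strategies, for every convex set and up to a null set of problems, the regret can be bounded exactly when the optimal distribution charges all arms.

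### 3.2 Two restrictions that cannot be removed

The first result shows that Theorem 2 fails under the original constraint. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point, so $\nabla^2h$ is defined almost everywhere.

**Proposition 1.** If $p_t\in\mathcal P$ at all rounds, then $\limsup R_T/\ln T>0$ for almost every $\mu$ with $\nabla^2h(\mu)\neq0$.

The second shows that an exceptional set is needed.

**Proposition 2.** For $K=3$, there is a closed convex set $\mathcal P$ in the relative interior of the simplex such that every strategy diverse in law has unbounded regret on a dense set of vectors $\mu$.

## 4 The example of a ball

Let $\mathcal P_r$ be a Euclidean ball of distributions, centered at the uniform one and contained in the relative interior of the simplex. Under the original constraint, Hadiji et al. obtain $O(\ln^2T)$, and Proposition 1 rules out $o(\ln T)$ almost everywhere.

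**Proposition 3.** On $\mathcal P_r$, the strategy of Box B has bounded regret for every problem.

The proof is in Appendix E.

## 5 Conclusion and limitations

When diversity is required of the law of each arm, the shape of $\mathcal P$ affects the typical rate of regret only through the support of the optimal distribution.

The results are asymptotic. The constants are not explicit, and we make no claim of computational efficiency. The proof of Theorem 3 uses condition (ii), and we leave open when bounded regret is possible under (i) alone.

## References

- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- L. E. Celis, S. Kapoor, F. Salehi and N. Vishnoi (2019). Controlling polarization in personalization: an algorithmic framework. *FAT\**.
- Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar and S. Nikolaidis (2020). Fair contextual multi-armed bandits: theory and experiments. *UAI*.
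- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- G. Ewald, D. Larman and C. A. Rogers (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17.
- R. Freeman, N. Shah and R. Vaish (2020). Best of both worlds: ex-ante and ex-post fairness in resource allocation. *EC*.
- A. Garivier, P. Ménard and G. Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- H. Hadiji, S. Gerchinovitz, J.-M. Loubes and G. Stoltz (2024). Diversity-preserving K-armed bandits, revisited. *TMLR*; arXiv:2010.01874.
- R. Huang, T. Lattimore, A. György and C. Szepesvári (2017). Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040.
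- V. Koltchinskii and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- S. Liu, F. Bunea and J. Niles-Weed (2025). Beyond entropic regularization: debiased Gaussian estimators for discrete optimal transport and general linear programs. arXiv:2505.04312.
- A. M. Metelli, M. Papini, P. D'Oro and M. Restelli (2021). Policy optimization as online learning with mediator feedback. arXiv:2012.08225.
- V. Patil, G. Ghalme, V. Nair and Y. Narahari (2019). Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516.
- T. Tsuchiya and S. Ito (2024). Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. arXiv:2402.12868.

## A Proof of Lemma 1

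Let $h$ have a second-order expansion at $\mu$. Then $p^\star=\nabla h(\mu)$ is the only maximizer. Since $h$ is Lipschitz, there is $M$ such that
$$h(\mu+z)\le h(\mu)+\langle p^\star,z\rangle+M|z|^2/4\qquad\text{for all }z.$$
Bound the left side from below by $\langle p,\mu+z\rangle$ and take $z=2(p-p^\star)/M$. This gives $|p-p^\star|^2\le M\Delta(\mu,p)$.

For $S\subsetneq[K]$, let $Z_S$ be the set of vectors having a unique maximizer, with support $S$. Subtracting a positive multiple of $\mathbf 1_{S^c}$ preserves $Z_S$ and the maximizer. Hence each line of direction $\mathbf 1_{S^c}$ meets $Z_S$ in an interval. By Fubini's theorem, almost every $\mu\in Z_S$ admits $s>0$ with $\mu+s\mathbf 1_{S^c}\in Z_S$. These two vectors have the same maximizer, so $s\sum_{a\notin S}p_a\le\Delta(\mu,p)$ on $\mathcal P$. This proves regularity almost everywhere.

Finally, (1) follows from the definition and from
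$$\Delta(\mu,p)\le\Delta(x,p)+|x-\mu|\,|p-p^\star|\le\Delta(x,p)+\tfrac M2|x-\mu|^2+\tfrac12\Delta(\mu,p).\qquad\square$$

## B Proof of Theorem 1: approximation with values in a convex body

The gap $\Delta(\mu,p)$ depends on $\mu$ only through its projection on the direction of the affine hull of $\mathcal P$. We may therefore work in $\mathbb R^d$, with a convex body $\mathcal P$ of diameter at most $2$ containing $B(0,r_\circ)$, and compose with the projection at the end. Of regularity we use only (1). Volumes are denoted by $|\cdot|$, and $C$ denotes constants independent of $j$.

Fix an even Schwartz probability density $k\le k(0)$ whose Fourier transform is supported in the unit ball. One may take the normalized square of a function whose transform is smooth, even, nonnegative and supported in $B(0,1/2)$. By Poisson summation, $\sum_{n\in\mathbb Z^d}k(u-n)=1$.

For a large enough constant $\alpha$, the function $\vartheta(u)=1-(1-k(\alpha u)/k(0))^2$ has compact spectrum and satisfies
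$$0\le\vartheta\le1,\qquad 1-\vartheta(u)\le C|u|^4,\qquad \vartheta(u)\le\frac1{3d+3}\ \text{ for }|u|\ge1 .$$
At level $j$ we use the parameters
$$\rho=2^{-j},\qquad L=j^{1/(16(d+2))},\qquad\delta=L^3\rho^2,\qquad\eta=L^{-4}.$$

**Step 1: Second differences stabilize.** Define
$$H_j(y,u)=4^j\bigl(h(y+2^{-j}u)+h(y-2^{-j}u)-2h(y)\bigr)\ge0,$$
$$b_j=\frac{|H_j-H_{j-1}|}{1+H_{j-1}},\qquad\beta_j(y)=\int_{|u|\le L}k(u)\,b_j(y,u)\,du .$$

**Lemma 2.** For every $R$, we have $\sum_{j\ge1}\int_{B(0,R)}\beta_j^2<\infty$.

*Proof.* Fix $u\ne0$ and let $Z=B(0,R)+\mathbb Ru$. Along a line of direction $u$, the integral of $H_j$ equals $|u|^2$ times the total increase of the slope of $h$, which is at most $2$. Hence
$$0\le I_j:=\int_Z\ln\bigl(1+H_j(y,u)\bigr)\,dy\le CR^{d-1}|u|^2 .$$
Expanding the definitions gives
$$H_{j-1}(y,u)=\tfrac14H_j(y-\rho u,u)+\tfrac12H_j(y,u)+\tfrac14H_j(y+\rho u,u).$$
So the three ratios
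$$\omega_m=\frac{1+H_j(y+m\rho u,u)}{1+H_{j-1}(y,u)},\qquad m\in\{-1,0,1\},$$
lie in $(0,4]$ and have weighted mean $1$. On that interval, $\ln\omega\le\omega-1-(\omega-1)^2/32$. Therefore
$$\tfrac14\ln\omega_{-1}+\tfrac12\ln\omega_0+\tfrac14\ln\omega_1\le-b_j^2/64 .$$
The set $Z$ is invariant under translation along $u$, so integration yields $\int_Zb_j^2\le64(I_{j-1}-I_j)$. Summing, $\sum_j\int_Zb_j^2\le CR^{d-1}|u|^2$. We conclude by integrating against $k(u)\,du$ and using Jensen's inequality. $\square$

**Step 2: The geometry of caps.** For $x\in\mathbb R^d$, let $\mathcal C_x=\{p\in\mathcal P:\Delta(x,p)\le\delta\}$. This is a convex body. Denote its centroid by $c_x$ and its support function by $h_x$. Define two norms,
$$\|z\|_x=\frac1\delta\max_{p,q\in\mathcal C_x}\langle z,p-q\rangle,\qquad[v]_x=\sup_{z\neq0}\frac{\langle z,v\rangle}{\delta\|z\|_x}.$$
Let $E_x$ be the unit ball of the first. The unit ball of the second is $\mathcal C_x-\mathcal C_x$. Minkowski's inclusion $-(\mathcal C_x-c_x)\subseteq d\,(\mathcal C_x-c_x)$ gives
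$$[v]_x\le1/(d+1)\quad\Longrightarrow\quad c_x+v\in\mathcal C_x. \tag{2}$$

**Lemma 3.** (a) If $\|y-x\|_x\le1/2$, then all maximizers at $y$ lie in $\mathcal C_x$, so that $h_x(y)=h(y)$. Moreover, $\Delta(y,\cdot)\le2\delta$ on $\mathcal C_x$, and $\frac12E_x\subseteq E_y\subseteq2E_x$.

(b) If $|x|\le R$ and $\delta\le1\le R$, then $E_x\subseteq B(0,R/r_\circ)$.

*Proof.* Contracting $p,q\in\mathcal P$ towards $p^\star(x)$ until both lie in $\mathcal C_x$ shows that
$$|\langle z,p-q\rangle|\le\|z\|_x\max\{\delta,\Delta(x,p),\Delta(x,q)\}. \tag{3}$$
If $\|y-x\|_x\le1/2$, it follows that
$$\Delta(y,p)\ge\langle y,p^\star(x)-p\rangle\ge\Delta(x,p)-\tfrac12\max\{\delta,\Delta(x,p)\}.$$
Thus maximizers at $y$ lie in $\mathcal C_x$, and $\Delta(x,\cdot)\le2\delta$ on $\mathcal C_y$. For $p\in\mathcal C_x$ we then get
$$\Delta(y,p)\le\Delta(x,p)+\langle y-x,p^\star(y)-p\rangle\le2\delta.$$
Applying (3) at $x$ and at $y$ shows that the two norms agree up to a factor $2$.

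For (b), the contraction of ratio $\delta/(2R)$ towards $p^\star(x)$ maps $\mathcal P$ into $\mathcal C_x$. Hence $\|z\|_x\ge r_\circ|z|/R$. $\square$

**Step 3: Construction.** Let $x$ range over the lattice $\rho\mathbb Z^d$. We first smooth in the geometry of the cap. Consider the probability density $\varphi_x$ and the $\mathcal C_x$-valued map $F_x$ given by
$$\varphi_x(w)=\frac{d+1}{\eta^d|E_x|}\Bigl(1-\frac{\|w\|_x}\eta\Bigr)_+,\qquad F_x=(\nabla h_x)*\varphi_x=h_x*\nabla\varphi_x .$$
We then apply a signed kernel:
$$\tilde F_x(y)=\int k(u)\Bigl(\tfrac43F_x(y+\rho u)-\tfrac13F_x(y+2\rho u)\Bigr)du .$$
Since $k$ is even, $\tilde F_x-F_x=\int k(u)\,\mathcal D_uF_x\,du$, where
$$\mathcal D_uG(y)=\tfrac23\bigl(G(y+\rho u)+G(y-\rho u)\bigr)-\tfrac16\bigl(G(y+2\rho u)+G(y-2\rho u)\bigr)-G(y).$$
The positive coefficients sum to $4/3$ and the negative ones to $-4/3$. Hence, everywhere,
$$[\mathcal D_uF_x]_x\le4/3\qquad\text{and}\qquad[\tilde F_x-F_x]_x\le4/3. \tag{4}$$

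Call $x$ *narrow* if $\operatorname{diam}\mathcal C_x\le L^2\rho/8$. In that case
$$\|z\|_x\le|z|/(8L\rho). \tag{5}$$
A narrow point is *good* if $[\tilde F_x-F_x]_x\le\eta/(d+1)$ on $B(x,L\rho)$, and *bad* otherwise. For good $x$, set
$$\theta_x(y)=(1-\eta)\,\vartheta\Bigl(\frac{y-x}{L\rho}\Bigr),\qquad G_x=c_x+\theta_x(\tilde F_x-c_x).$$
For all other $x$, let $G_x$ be the constant $p^\star(x)$. Finally, let
$$f_j(y)=\sum_{x\in\rho\mathbb Z^d}k\Bigl(\frac{y-x}\rho\Bigr)G_x(y).$$

Each $G_x$ takes its values in $\mathcal C_x$. Indeed, for good $x$,
$$G_x=\theta_xF_x+(1-\theta_x)(c_x+v),\qquad v=\frac{\theta_x}{1-\theta_x}(\tilde F_x-F_x). \tag{6}$$
Inside $B(x,L\rho)$, we have $[v]_x\le1/(d+1)$ because $1-\theta_x\ge\eta$. Outside, the same bound follows from (4) and $\theta_x\le1/(3d+3)$. So $c_x+v\in\mathcal C_x$ by (2). As a convex combination of the $G_x$, the map $f_j$ takes its values in $\mathcal P$.

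**Step 4: Proof of (b).** Each $G_x$ is bounded and has its spectrum in $B(0,C/\rho)$. Bernstein's inequality states that $\|\partial_eg\|_\infty\le\Omega\|g\|_\infty$ for unit vectors $e$ when $g$ is bounded with spectrum in $B(0,\Omega)$. Also, integration by parts in the Fourier inversion formula gives
$$\|D^lk(u)\|\le C^{l+1}(1+|u|)^{-d-2}.$$
The series defining $f_j$ can thus be differentiated term by term.

For regular $\mu$ and any $y$, inequality (1) gives
$$\|G_x-p^\star(\mu)\|_\infty\le\sqrt{2M\delta}+M|x-\mu|\le C_\mu\bigl(j\rho+|y-\mu|\bigr)\bigl(1+|y-x|/\rho\bigr).$$
Leibniz's rule and summation over $x$ yield (b), with $\Lambda$ depending only on $d$.

**Step 5 (core step): Bad points are rare.** Take $j$ large, so that $\eta\le1/8$ and $\delta\le1$. Let $x$ be narrow and $|u|\le L$.

For $y'\in x+E_x/4$, the points $y'\pm\rho u$ and $y'\pm2\rho u$ lie in $x+E_x/2$, by (5). By convexity and Lemma 3,
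$$4\rho^2H_{j-1}(y',u)\le\bigl\langle2\rho u,\ p^\star(y'+2\rho u)-p^\star(y'-2\rho u)\bigr\rangle\le\delta/4 .$$
So $H_{j-1}(y',u)\le L^3/16$, and
$$|\mathcal D_uh_x(y')|=|\mathcal D_uh(y')|=\tfrac23\rho^2\,|H_j-H_{j-1}|(y',u)\le\delta\,b_j(y',u).$$

Now let $y\in B(x,L\rho)$, so that $y+\eta E_x\subseteq x+E_x/4$. We have $\mathcal D_uF_x=(\mathcal D_uh_x)*\nabla\varphi_x$ and $|\langle z,\nabla\varphi_x\rangle|\le(d+1)\|z\|_x/(\eta^{d+1}|E_x|)$. Hence
$$[\mathcal D_uF_x(y)]_x\le\frac{d+1}{\eta^{d+1}|E_x|}\int_{x+E_x/4}b_j(y',u)\,dy'.$$
Integrate this against $k(u)\,du$ over $|u|\le L$. By (4), the range $|u|>L$ adds at most $\frac43\int_{|u|>L}k=o(\eta)$ to $[\tilde F_x(y)-F_x(y)]_x$. Therefore, for large $j$,
$$x\text{ bad}\quad\Longrightarrow\quad\frac1{|E_x|}\int_{x+E_x/4}\beta_j\ \ge\ \frac{\eta^{d+2}}{2(d+1)^2}=\frac{j^{-1/4}}{2(d+1)^2}. \tag{7}$$

The sets $x+E_x/4$ may be long and thin, but their overlap is controlled. Fix $y$ and consider the narrow $x$ with $y\in x+E_x/4$. By (5) and Lemma 3, the disjoint open balls $B(x,\rho/2)$ all lie in $y+E_y$, and $|E_x|\ge2^{-d}|E_y|$. Hence
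$$\sum_{x\text{ narrow}}\frac{\rho^d}{|E_x|}\mathbf 1_{\{y\in x+E_x/4\}}\le C .$$
Fix $R\ge1$ and let $R'=R+R/r_\circ$. Summing (7) and using Lemma 3(b), we obtain for large $j$
$$\rho^d\,\#\{x\text{ bad}:|x|\le R\}\le Cj^{1/4}\int_{B(0,R')}\beta_j. \tag{8}$$

**Step 6: Proof of (a).** Let $\mu$ be regular with $|\mu|\le R-1$, and write $u_x=(\mu-x)/\rho$. If $|u_x|\le L$, then (1) gives
$$\operatorname{diam}\mathcal C_x\le2\rho\sqrt{2ML^3+M^2L^2}.$$
So for large $j$, all such $x$ are narrow and satisfy $|x|\le R$. We bound $\Delta(\mu,G_x(\mu))$ in three cases.

- *$|u_x|>L$.* By (1), the gap is at most $2\delta+M\rho^2|u_x|^2\le(2+M)\rho^2|u_x|^4/L$.
- *$|u_x|\le L$ and $x$ is bad.* By (1), the gap is at most $M\rho^2|u_x|^2$.
- *$|u_x|\le L$ and $x$ is good.* The vector $F_x(\mu)$ is an average of the $p^\star(\mu-w)$ over $\|w\|_x\le\eta$. Each of them has a gap at most $\langle w,p^\star(\mu)-p^\star(\mu-w)\rangle\le\eta\delta$. By (6) and Lemma 3, the gap of $G_x(\mu)$ is at most $\eta\delta+2\delta(1-\theta_x(\mu))\le C\rho^2(1+|u_x|^4)/L$.

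Summing with the weights $k(u_x)$, we get for large $j$
$$4^j\Delta\bigl(\mu,f_j(\mu)\bigr)\le\frac{C(1+M)}{L}+M\Psi_j(\mu),\qquad\Psi_j(\mu)=\sum_{\substack{x\text{ bad},\ |x|\le R\\ |u_x|\le L}}k(u_x)|u_x|^2. \tag{9}$$
Since $L$ is a positive power of $j$, the series $\sum_j1/(jL)$ converges. By (8), the Cauchy–Schwarz inequality and Lemma 2,
$$\sum_j\frac1j\int\Psi_j\ \le\ C+C\sum_jj^{-3/4}\Bigl(\int_{B(0,R')}\beta_j^2\Bigr)^{1/2}<\infty .$$
Hence $\sum_j\Psi_j(\mu)/j$ is finite almost everywhere. As $R$ is arbitrary, (a) follows. $\square$

## C Proof of Theorem 2: analysis of the strategy

For $i\ge i_0$, introduce the events
$$\mathcal E_i=\bigl\{\forall a,\ |x_{i,a}-\mu_a|\le w_{i,a}\bigr\},$$
$$\mathcal E_i'=\Bigl\{\forall a,\ \ N_{i,a}\ge\tfrac12\textstyle\sum_{l\le i-2}2^lq_{l,a}-3i\ \text{ and }\ N'_{i,a}\ge2^{i-2}q_{i-1,a}-3i\Bigr\}.$$
A union bound over the values of $N_{i,a}$ gives $\mathbb P(\overline{\mathcal E_i})\le K2^ie^{-4i}\le K16^{-i}$. Next, the process $\exp\sum_t(p_{t,a}/2-\mathbf 1_{\{A_t=a\}})$ is a supermartingale from any starting round. Markov's inequality then gives $\mathbb P(\overline{\mathcal E'_i})\le2Ke^{-3i}\le2K16^{-i}$.

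### C.1 Diversity in law

Here $\nu$ is an arbitrary problem. The vector $W_i$ is parallel to the affine hull of $\mathcal P$, and $2^{-i/4}\le1/i$ for $i\ge i_0$. So $\tilde q_i$ and $q_i$ are probability distributions. They lie within $2^{-i/4}\le(2/t)^{1/4}$ of $\mathcal P$, which is (ii).

Let $\mathcal F_i$ be generated by epochs $0,\dots,i-2$ and by the arms drawn in epoch $i-1$. These arms are drawn from $q_{i-1}$, which does not depend on the rewards of epoch $i-1$. Given $\mathcal F_i$, those rewards are thus independent with laws $\nu_{A_t}$.

Steps 1–3 of Box B are $\mathcal F_i$-measurable. So is the target $\pi_i\in\mathcal P$, defined as $f_{j_i}(\mu)$ if the test is passed and as $g_i$ otherwise.

**Lemma 4.** On $\mathcal E_i$, we have $\bigl|\mathbb E[\tilde q_i\mid\mathcal F_i]-\pi_i\bigr|\le2^{-4i/3}$.

*Proof.* We may assume that the test is passed, and we argue conditionally on $\mathcal F_i$. On $\mathcal E_i$ we have $|x_i-\mu|\le r_i$.

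The $X_l$ are independent with mean $\mu$. So $\mathbb E[W_i]$ is the Taylor polynomial of degree $i$ of $f_{j_i}-g_i$ at $x_i$, evaluated at $\mu$. By the test,
$$\bigl|g_i+\mathbb E[W_i]-f_{j_i}(\mu)\bigr|\le i2^{-i/2}\frac{(i/40)^{i+1}}{(i+1)!}\le8^{-i}.$$

Each coordinate of $X_l-\mu$ is $s^2$-sub-Gaussian with $s^2=2\sigma^2i/n_i$, so its eighth moment is at most $768s^8$. Hence $\|X_l-\mu\|_{L^8}^2\le6Ks^2\le r_i^2$, and $\|X_l-x_i\|_{L^8}\le2r_i$. By independence,
$$\|W_i\|_{L^8}\le i2^{-i/2}\sum_{l\ge0}\frac{(2\Lambda2^{j_i}r_i)^l}{l!}\le i2^{-i/2}e^{i/20}\le2^{-2i/5}.$$
The truncation therefore changes the expectation by at most $2^{7i/4}\,\mathbb E|W_i|^8\le2^{-29i/20}$. The two errors sum to less than $2^{-4i/3}$ for $i\ge i_0$. $\square$

It follows that
$$\mathbb E[q_i]=\mathbb E\bigl[(1-\varepsilon_i-\lambda_i)\pi_i+\varepsilon_ip^\circ\bigr]+\lambda_i\bigl(p^\circ+e_i/\lambda_i\bigr),$$
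where $e_i$ is parallel to the affine hull of $\mathcal P$ and $|e_i|\le2^{-4i/3}+2K16^{-i}\le r_\circ\lambda_i$. The right side is a convex combination of points of $\mathcal P$, which proves (i).

From now on, $\mu$ is as in the theorem, $p^\star=p^\star(\mu)$ and $S=S(\mu)$. The constants $c,C$ and the meaning of "large $i$" depend only on $\mu,\mathcal P,\sigma$. Let
$$U_i=\sum_{i_0\le l\le i}2^l\varepsilon_l,\qquad I=\lfloor\log_2T\rfloor.$$
All terms of $R_T$ are nonnegative and $\sum_i2^i\lambda_i<\infty$. The expression of $\mathbb E[q_i]$ thus yields
$$R_T\le C+C\,\mathbb E[U_I]+\sum_{i=i_0}^I2^i\,\mathbb E\bigl[\Delta(\mu,\pi_i)\bigr]. \tag{10}$$

### C.2 The regret bounds

**Step 1: The arms in $S$ are pulled linearly often.** For $i\geq2i_0$, let $\mathcal G_i=\bigcap_{l\ge i/2}(\mathcal E_l\cap\mathcal E'_l)$. These events increase with $i$, and $\mathbb P(\overline{\mathcal G_i})\le4K4^{-i}$. For large $i$, on $\mathcal G_i$, one of the following holds:

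- (A) $|x_i-\mu|\le C/\sqrt i$;
- (B) whenever $|y_a-\mu_a|\le\sqrt2\,|x_{i,a}-\mu_a|$ for all $a$, every maximizer at $y$ is within $2/i$ of $p^\star$.

Indeed, suppose that all epochs in $[i/2,i]$ are uncertain. Then $U_{i-2}\ge i^2/4$, so $N_{i,a}\ge p_a^\circ i^2/8-3i$ and (A) holds. Otherwise some epoch $l\in[i/2,i]$ is not uncertain. As $w_{i,a}\le\sqrt2\,w_{l,a}$, the box $Q_l$ contains $\mu$ and all the vectors $y$ in (B), so (B) holds.

In both cases $|g_i-p^\star|\le C/\sqrt i$, using (1) in case (A). Also, $|q_i-g_i|\to0$ deterministically. Applying this to epochs $i-2$ and $i-1$, we get, for large $i$ and on $\mathcal G_{i-2}$,
$$\forall a\in S,\qquad\min\{N_{i,a},N'_{i,a}\}\ge c2^i\quad\text{and}\quad w_{i,a}\le C\sqrt i\,2^{-i/2}. \tag{11}$$
The events $\overline{\mathcal G_{i-2}}$ contribute $O(1)$ in total to (10). So we consider epoch $i$ on $\mathcal G_{i-2}$ only, with $i$ large.

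**Step 2: The case $S=[K]$.** By (1) and (11), all maximizers at points of $Q_i$ are within $C\sqrt i\,2^{-i/2}$ of $p^\star$. Thus $\varepsilon_i=0$ and $\min_ag_{i,a}\ge1/i$.

Moreover $c2^i\le n_i\le2^i$. Hence $r_i\le C\sqrt i\,2^{-i/2}$, and $j_i$ belongs to the deterministic set
$$J_i=\{j:\ c\,i2^i\le4^j\le C\,i2^i\}.$$
By Theorem 1(b), the derivatives in the test are at most $C\sqrt i\,2^{-i/2}(\Lambda2^{j_i})^l$. The test is therefore passed, and $\pi_i=f_{j_i}(\mu)$.

For large $i$ and $j\in J_i$, we have $j\le i$ and so $2^i\le C4^j/j$. Each $j$ belongs to a bounded number of the sets $J_i$. Hence (10) gives
$$R_T\le C+C\sum_{j\ge1}\frac{4^j}j\,\Delta\bigl(\mu,f_j(\mu)\bigr)<\infty .$$

**Step 3: The case $S\ne[K]$.** Define
$$\gamma(v)=\sup_{p\in\mathcal P\setminus\{p^\star\}}\frac{\sum_{a\notin S}v_a^+p_a}{\Delta(\mu,p)}.$$
This function is positively homogeneous and, by regularity, Lipschitz. Write $v_S$ for the restriction of $v$ to $S$. If $p$ is a maximizer at $y$, then
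$$\Delta(\mu,p)\le\langle y-\mu,p-p^\star\rangle\le\gamma(y-\mu)\,\Delta(\mu,p)+|(y-\mu)_S|\sqrt{M\Delta(\mu,p)} .$$
Consequently, for such $p$,
$$\gamma(y-\mu)\le0.9\quad\Longrightarrow\quad\Delta(\mu,p)\le100M\,|(y-\mu)_S|^2. \tag{12}$$

We claim that $\gamma(x_i-\mu)\le0.9$. This is clear in case (A). For case (B), consider
$$\Sigma=\{v\ge0:\ v_S=0,\ \gamma(v)=1.2\}.$$
Taking $p=p^\circ$ in the supremum shows that $\Sigma$ is bounded, hence compact. For $v\in\Sigma$, the distribution $p^\star$ is not optimal at $\mu+v$. By compactness, all maximizers at these points stay at a distance at least some $\zeta>0$ from $p^\star$.

Suppose that $\gamma(x_i-\mu)>0.9$. Take the positive part of $x_i-\mu$ and set its coordinates in $S$ to zero. A multiple of this vector, by a factor below $4/3<\sqrt2$, lies in $\Sigma$. This contradicts (B) once $2/i<\zeta$, and proves the claim.

By (11) and (12), $\Delta(\mu,g_i)\le Ci2^{-i}$. By regularity, $g_{i,a}<1/i$ for $a\notin S$. So the test fails and $\pi_i=g_i$. For $a\in S$, the quantity $N_{i,a}(x_{i,a}-\mu_a)$ is a sum of at most $2^i$ martingale increments, each of variance at most $\sigma^2$. Using (11) and (12) again,
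$$\mathbb E\bigl[\Delta(\mu,\pi_i)\mathbf 1_{\mathcal G_{i-2}}\bigr]\le100MK\frac{\sigma^22^i}{(c2^i)^2}\le C2^{-i}.$$
The last sum in (10) is thus $O(I)$.

It remains to bound $U_I$. Let $C_1$ be a large enough constant. If $U_{i-2}\ge C_1i$, then $N_{i,a}\ge(C_1p_a^\circ/2-3)i$ for all $a$, so that $\gamma(y-\mu)\le0.9$ on $Q_i$. By (11), (12) and regularity, epoch $i$ is then not uncertain.

Hence, if a large epoch $i\le I$ is uncertain while $\mathcal G_{i-2}$ holds, we have $U_i\le(C_1+2)I$. Applying this to the last such epoch gives
$$\mathbb E[U_I]\le(C_1+2)I+C+\sum_ii\,\mathbb P(\overline{\mathcal G_{i-2}})=O(I).$$
By (10), $R_T=O(\ln T)$. $\square$

## D Proofs of the lower bounds

Let $N_a(T)$ count the pulls of arm $a$ up to round $T$. We use the chain rule for the laws of the first $T$ rounds (see Garivier et al., 2019):
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})=\sum_a\mathbb E_\mu[N_a(T)]\,\frac{(\mu_a-\mu'_a)^2}{2\sigma^2}.$$
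With Pinsker's inequality, it shows that $R_T$ is continuous in $\mu$. Write $\bar p=\frac1T\sum_{t\le T}p_t$, so that $R_T=T\Delta(\mu,\mathbb E_\mu[\bar p])$. Let $\mathbf e_a$ denote the $a$-th basis vector.

### D.1 Proof of Theorem 3

Let $Z$ be the set of regular vectors with $R_T=O(\sqrt T)$. It has full measure. By Fubini's theorem, almost every $\mu\in Z$ satisfies $\mu+s\mathbf e_a\in Z$ for all $a$ and almost all $s$.

Fix such a $\mu$ and an arm $a\notin S(\mu)$. Choose $\mu'=\mu+s\mathbf e_a\in Z$ with $s>\Delta(\mu,p^\circ)/p^\circ_a$. At $\mu'$, the distribution $p^\circ$ beats every $p\in\mathcal P$ with $p_a=0$. So $\kappa=p^\star_a(\mu')/2$ is positive.

Under $\mu$, condition (i) and regularity give $\mathbb E_\mu[N_a(T)]=T\,\mathbb E_\mu[\bar p_a]\le MR_T(\mu)$. In particular, $\mathbb P_\mu(\bar p_a<\kappa)\to1$.

We may take $c\le1/2$ in (ii). The projection $\hat p$ of $\bar p$ on $\mathcal P$ then satisfies $|\hat p-\bar p|=O(T^{-c})$ surely. If $M'$ is the regularity constant of $\mu'$,
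$$\mathbb E_{\mu'}|\hat p-p^\star(\mu')|^2\le M'\,\mathbb E_{\mu'}\bigl[\Delta(\mu',\hat p)\bigr]\le M'R_T(\mu')/T+O(T^{-c})=O(T^{-c}).$$
Hence $\mathbb P_{\mu'}(\bar p_a<\kappa)=O(T^{-c})$. By data processing and the bound $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ on the Bernoulli divergence,
$$\frac{s^2M}{2\sigma^2}\,R_T(\mu)\ge\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})\ge(c-o(1))\ln T.\qquad\square$$

### D.2 Proof of Proposition 1

Suppose that the claim fails. A nonzero positive semidefinite matrix has a positive diagonal entry. So by Egorov's theorem there are an arm $a$, a number $\kappa>0$, and a bounded set $Z$ of positive measure with the following two properties. First, $R_T/\ln T\to0$ uniformly on $Z$. Second, with $z_t=\mathbf e_a/\sqrt t$,
$$h(\mu)+h(\mu+2z_t)-2h(\mu+z_t)\ge\kappa/t\qquad\text{for all }\mu\in Z\text{ and all large }t.$$

For $p\in\mathcal P$, the gaps $\Delta(\mu,p)$ and $\Delta(\mu+2z_t,p)$ are nonnegative, and their sum is at least the left side above. This is where $p_t\in\mathcal P$ is needed.

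The divergence between the two problems up to round $t$ is at most $2/\sigma^2$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb Q)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ then shows that the regret $\mathrm{reg}_t$ of round $t$ satisfies
$$\mathrm{reg}_t(\mu)+\mathrm{reg}_t(\mu+2z_t)\ge\kappa e^{-2/\sigma^2}/(2t).$$
Integrate over $Z\cap(Z-2z_t)$, whose measure tends to $|Z|$. This gives $\int_Z\mathrm{reg}_t\ge c'/t$ for some $c'>0$ and all large $t$. Summing over $t$ contradicts the uniform convergence. $\square$

### D.3 Proof of Proposition 2

Let $(z_n)_{n\ge1}$ be dense among the unit vectors orthogonal to $\mathbf 1$. Take the Minkowski sum
$$\mathcal P=\tfrac13\mathbf 1+\sum_{n\geq1}2^{-n-2}[-z_n,z_n].$$
Every $\mu$ orthogonal to some $z_n$ has two distinct maximizers $p,p'$, and such vectors are dense.

Fix one of them. Let $z=p-p'$, $s=\sigma/(4\sqrt T)$, $\mu_\pm=\mu\pm sz$ and $m_\pm=\mathbb E_{\mu_\pm}[\bar p]$. Pinsker's inequality gives $|m_+-m_-|\le|z|/2$. Since $m_\pm\in\mathcal P$,
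$$R_T(\mu_+)+R_T(\mu_-)\ge Ts\bigl(\langle z,p-m_+\rangle-\langle z,p'-m_-\rangle\bigr)\ge\sigma|z|^2\sqrt T/8 .$$
The closed sets $\{\mu:\sup_TR_T(\mu)\le n\}$ therefore have empty interior. By Baire's theorem, the complement of their union is dense. $\square$

## E Proof of Proposition 3

If all means are equal, the regret is zero. Otherwise we use the coordinates of Appendix B, centered at the uniform distribution. There $h(y)=r|y|$ and $\mu\neq0$. We have $|p-p^\star(\mu)|^2\le2r\Delta(\mu,p)/|\mu|$ on $\mathcal P_r$, so $\mu$ is regular, and $S(\mu)=[K]$.

It remains to check Theorem 1(a) at $\mu$. Let $j$ be large and $|x-\mu|\le L\rho$. The cap $\mathcal C_x$ contains $p^\star(x)$ and $p^\star(x)-\delta x/|x|^2$, so $\|z\|_x\ge|\langle z,x\rangle|/|x|^2$. Hence every $y\in x+E_x/4$ satisfies $|y|\ge3|x|/4\ge|\mu|/2$.

The fourth derivatives of $h$ are bounded on $\{|y|\ge|\mu|/4\}$. By Taylor's formula, $\beta_j=O(\rho^2)$ uniformly on $x+E_x/4$. By (7), the point $x$ is not bad. Thus $\Psi_j(\mu)=0$ for large $j$, and (9) gives the required summability. Theorem 2 concludes the proof. $\square$
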